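# COLLAPSE OF THE NOISE VARIANCE ESTIMATE IN THE CHANGE-POINTS MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn and Lavielle (2004) used the SAEM algorithm for maximum likelihood estimation in a Gaussian change-points model, and found the noise variance to be very well estimated. We ask whether this estimate remains consistent when the changes are few. It does not. On $n$ observations of white noise, with probability tending to $0.616\ldots$, maximum likelihood puts a change at almost every instant and returns the variance $n^{-2U+o(1)}$, with $U$ uniform on $[0,1]$. Otherwise it finds $n^{1-U+o(1)}$ spurious changes. We obtain the joint limit law of the estimate and the likelihood ratio. For sparse data drawn from the model itself, the threshold is sharp: the collapse persists when the Kullback-Leibler divergence from white noise is below $\log\log n$, and the variance estimate is consistent above that value.

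**Mathematics Subject Classification.** 62F12, 62C12, 60G70.

**Keywords and phrases.** Change-points model, maximum likelihood, empirical Bayes, SAEM algorithm, extremes of Gaussian processes.

## 1. Introduction

Many signals are modelled as a random step function observed in Gaussian noise. Estimating the hyperparameters of such a model by maximum likelihood goes back to Yao [16]. Barry and Hartigan [2] and Lavielle and Lebarbier [9] give the level of each segment a variance inversely proportional to its length. Kuhn and Lavielle [8] proved a convergence theorem for the SAEM algorithm coupled with MCMC, and applied it to this model. In their experiment, with about ten changes among 500 observations, knowing the positions of the changes hardly improves the estimate of the noise variance.

One would expect fewer changes to make the noise variance still easier to estimate. This paper shows that the opposite holds for maximum likelihood. The likelihood can fit noise in two ways: by long segments of very small amplitude, or by treating almost all the noise as signal and reading a tiny variance from accidental near-ties between neighbours. Both gain $\log\log n+O_P(1)$ in log-likelihood, and each wins with a probability that we compute. A real signal has to beat both.

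Related phenomena are known for likelihood ratio tests. Hartigan [7] discovered the divergence of the likelihood ratio in normal mixtures. Its extreme-value behaviour was studied by Bickel and Chernoff [3], Liu and Shao [13] and Azaïs *et al.* [1], and by Liu *et al.* [12] for gamma mixtures. From these works and from Darling and Erdős [5] we borrow the reduction to the maximum of a stationary Gaussian process. Gassiat and Keribin [6] proved divergence for mixtures with Markov regime. Concerning estimation, Scott and Berger [15] showed that an empirical Bayes inclusion probability can equal 0 or 1 in variable selection. Lian [11] remarks that change-point hyperparameters can be estimated only when there are enough segments. To our knowledge, neither the behaviour of the estimate with too few segments nor the number of segments required has been determined.

Section 2 presents the model and Section 3 gives the limit law. Section 4 derives the threshold for consistency and a test for the presence of changes. The technical lemmas are proved in the appendix.

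## 2. The change-points model

### 2.1. The likelihood

Let $z=(z_1,\dots,z_{n-1})$ be independent Bernoulli variables of parameter $\lambda$, where $z_i=1$ marks a change between $i$ and $i+1$. They cut $\{1,\dots,n\}$ into $K_z$ segments. Each segment $I$ receives an independent $\mathcal N(\mu,V/|I|)$ level, and white noise of variance $\sigma^2$ is added. Given $z$, the observation $y$ is thus $\mathcal N(\mu\mathbf 1,\sigma^2\mathrm{Id}+VP_z)$, where $P_z$ is the orthogonal projector on the vectors constant on each segment. Put

$$q=1-\lambda,\qquad \tau^2=\sigma^2+V,\qquad r=\sigma/\tau,\qquad v=\lambda\tau^2+q\sigma^2 .$$

The parameter $\theta=(\lambda,\sigma,\tau)$ ranges over $0\le\lambda\le1$, $0<\sigma\le\tau$. With $C_z=|y-P_zy|^2$, the complete likelihood (equation (24) of [8]) is

$$f(y,z;\mu,\theta)=(2\pi\sigma^2)^{-n/2}r^{K_z}\lambda^{K_z-1}q^{n-K_z}\exp\Big\{-\frac{C_z}{2\sigma^2}-\frac{|y-\mu\mathbf 1|^2-C_z}{2\tau^2}\Big\}.\tag{1}$$

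The observed likelihood $g=\sum_zf$ is maximal in $\mu$ at $\bar y$. Let $v_y=n^{-1}|y-\bar y\mathbf 1|^2$. Twice the log-likelihood ratio against the best white noise is

$$\Lambda_n(\theta)=2\log g(y;\bar y,\theta)+n\log(2\pi e\,v_y).$$

### 2.2. The maximum likelihood estimate

Let $D_i=(y_{i+1}-y_i)/\sqrt2$ and, for an interval $I$, let $X_I=|I|^{-1/2}\sum_{i\in I}y_i$. With $d_y=\frac12\min_iD_i^2$, which is almost surely positive,

$$C_z\ge(n-K_z)d_y,\qquad nv_y-C_z\le K_z\max_IX_I^2 .$$

Take $\mu=\bar y$ in (1). Without decreasing any term, we can rescale $(\sigma,\tau)$ until $\sigma^2\le v_y\le\tau^2$, and then enforce $\sigma^2\ge\min(d_y,v_y)$ and $\tau^2\le nv_y$. Hence $\Lambda_n$ attains its maximum. We denote by $\widehat\theta$ any measurable maximizer.

We have $\Lambda_n\le0$ when $V=0$ or $\lambda\in\{0,1\}$. So if $\Lambda_n(\widehat\theta)>0$, then $\widehat\theta$ is a stationary point and solves the fixed-point equations of the M-step of [8]:

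$$(n-1)\lambda=\bar K-1,\qquad(n-\bar K)\sigma^2=\bar C,\qquad\bar K\tau^2=nv_y-\bar C.\tag{2}$$

Here $\bar K$ and $\bar C$ are the posterior means of $K_z$ and $C_z$. It follows that

$$\widehat\sigma^2\ge d_y,\qquad\widehat\tau^2\le\max_IX_I^2,\qquad(n-1)v(\widehat\theta)+\widehat\tau^2=nv_y.\tag{3}$$

## 3. Convergence result

Write $H=\log\log n$. The data are $y=\mu^\star\mathbf 1+\sigma^\star(s+\varepsilon)$, where $\varepsilon$ is a standard Gaussian vector and the signal $s$ is independent of $\varepsilon$. We assume that the signal is weak:

- **(S1)** For some constant $C_0$, with probability tending to 1, $|s|^2\le C_0H$ and $s$ has at most $H^2$ jumps.
- **(S2)** Let $L^\star$ be the density of the law of $s+\varepsilon$ with respect to that of $\varepsilon$. For some $\gamma\in(0,1]$, with probability tending to 1, $\log L^\star(s+\varepsilon)\le(1-\gamma)H$.

Define

$$\omega_1=\Big(\frac{9\log2-6}{4(1-\log2)}\Big)^{1/2}=0.4406\ldots,\qquad\omega_2=\frac1{\sqrt2}.$$

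Set $(\widehat\nu,\widehat U)=(1,-\log\widehat\lambda/\log n)$ if $\widehat\lambda\le1/2$, and $(\widehat\nu,\widehat U)=(2,-\log\widehat\sigma/\log n)$ otherwise.

**Theorem 1.** *Assume* **(S1)** *and* **(S2)**.

*(a) The triple $(\widehat\nu,\widehat U,\Lambda_n(\widehat\theta)-2H)$ converges in law to a triple $(\nu,U,Z)$ of independent variables, where $U$ is uniform on $[0,1]$ and*

$$\Pr(\nu=2)=\frac{\omega_2}{\omega_1+\omega_2}=0.616\ldots,\qquad\Pr(Z\le x)=\exp\Big(-\frac{\omega_1+\omega_2}{2\pi}e^{-x/2}\Big).$$

*(b) Up to factors $1+o_P(1)$,*

$$\text{on }\{\widehat\nu=1\}:\quad\widehat\sigma^2=\sigma^{\star2},\qquad\widehat V=\sigma^{\star2}\Big(\frac{3H}{(1-\log2)\,n\widehat\lambda}\Big)^{1/2};$$

$$\text{on }\{\widehat\nu=2\}:\quad\widehat V=\sigma^{\star2},\qquad1-\widehat\lambda=\Big(\frac{2\sqrt2\,H\,\widehat\sigma}{n\,\sigma^\star}\Big)^{1/2}.$$

*(c) Let $J\subset(0,1)$ be an interval of positive length. With probability tending to 1, the likelihood has a local maximum with $-\log\lambda/\log n\in J$, and another with $\lambda>1/2$ and $-\log\sigma/\log n\in J$. At both, $\Lambda_n=2H+O_P(1)$.*

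**Remarks:**

- The assumptions hold for $s=0$. They also hold for any deterministic $s$ with at most $H^2$ jumps and $\limsup|s|^2/H<2$, since then $\log L^\star=|s|^2/2+\langle s,\varepsilon\rangle$.
- White noise is represented in the model both by $V=0$ and by $\lambda=1$. The theorem tells which representation the estimate approaches. By (2), the fitted number of changes is $n^{1-\widehat U+o(1)}$ in the first case and $n-n^{(1-\widehat U)/2+o(1)}$ in the second.
- Kuhn and Lavielle mention multiple local maxima as a possible source of variability of SAEM. Part (c) shows that their number tends to infinity for weak signals. We do not determine which one SAEM reaches from a given initial value.
- The asymptotics are on the scale $\log\log n$, and we make no claim about their accuracy for moderate $n$.

*Proof of Theorem 1.* By equivariance, take $\mu^\star=0$ and $\sigma^\star=1$. Let $P$ be the law of standard white noise, with expectation $E$ and norms $\|\cdot\|_p$. Let $P_\theta$ be the law of the model with $\mu=0$, and $L(\theta)=dP_\theta/dP$. The symbols $O_P$ and $o_P$ refer to the true law $P^\star$. Throughout, $n$ is large, possibly depending on the fixed exponents $p$ and $A$ below. The constants $c,C,C_p,C_A$ do not depend on $n$, $M$ or $\theta$.

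Put $G=(|y|^2-n)/\sqrt{2n}$ and $\beta=1-\tau^{-2}$. Since $g(y;\bar y,\theta)=g(y;0,\theta)e^{n\bar y^2/2\tau^2}$ and $n(v_y-1-\log v_y)=G^2+o_P(1)$, we have, uniformly in $\theta$,

$$\Lambda_n(\theta)=2\log L(\theta)-G^2-\beta n\bar y^2+o_P(1).\tag{4}$$

Here $G=O_P(1)$ and $n\bar y^2=O_P(H)$. Moreover $\max_IX_I^2=O_P(\log n)$, and the $D_i$ have densities bounded by 1. By (3), with probability tending to 1, either $\Lambda_n(\widehat\theta)=0$ or $\widehat\theta$ belongs to

$$\Theta_n=\{\theta:\ (nH)^{-1}\le\sigma\le\tau\le\log n,\ \ \sqrt n\,|v-1|\le H\}.$$

On $\Theta_n$ we have $\tau^2\ge v$, so the term $-\beta n\bar y^2$ is at most $o_P(1)$.

Fix $\kappa=1/100$ and $M_0=(\log n)^{\gamma/16}$. For $M\ge M_0$ put $\eta=M^{\kappa-1/2}$, and define

$$N(\theta)=n\min(\lambda,q+r),\qquad\delta=(1-r)\,q/r .$$

These act as an effective sample size and a distance from white noise. Call $\theta$ *$M$-admissible* if $0<\lambda<1$, $M/4\le N(\theta)\le2M$ and $\sqrt n|v-1|\le2H$. Call it *$M$-local* if in addition $\delta\le\eta$. A local point is of *type 1* if $1-r\le q/r$, and of *type 2* otherwise. Thus $1-r\le\sqrt\eta$ in type 1 and $q/r\le\sqrt\eta$ in type 2. In both types,

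$$n\lambda r\asymp M,\qquad\tau^2\le2,\qquad|v-1|\le\eta\sqrt{\lambda r},\qquad qV\le4\eta r,\qquad|\beta|\le C\eta\sqrt r,\tag{5}$$

where the last bound follows from $\tau^2=v+qV$.

Each type has its own score. Let

$$R_\lambda(d)=\lambda^2\sum_{\ell>d}(1-d/\ell)q^{\ell-1},\qquad\psi_r(x)=r^{-1}e^{-(r^{-2}-1)x^2/2}-1,$$

$$S_1(\lambda)=\sum_{i<j}R_\lambda(j-i)y_iy_j,\qquad S_2(r)=\sum_{i<n}\psi_r(D_i)+\frac{(n-1)(1-r^2)}{2n}(|y|^2-n).$$

Under $P$, both scores are centred and orthogonal to $G$. For $t>0$ set $W_\nu(t)=S_\nu(e^{-t})/\|S_\nu(e^{-t})\|_2$. To a parameter $\theta$ we attach the coordinates

$$t_1=-\log\lambda,\quad a_1=V\|S_1(\lambda)\|_2,\quad t_2=-\log r,\quad a_2=q\|S_2(r)\|_2,\quad a_0=\sqrt{n/2}\,(v-1).$$

Finally, let $\mathcal T=[H^2,\log n-H^2]$ and $h=(\log n)^{-3}$. The next five lemmas are proved in the appendix.

**Lemma 1.** *Cut $\{1,\dots,n\}$ into $m$ intervals, called blocks. Let $\widetilde L(\theta)$ be the product of the likelihood ratios computed separately on the blocks. For $\lambda>0$,*

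$$\lambda^{m-1}\widetilde L(\theta)\le L(\theta)\le(1+\delta)^{m-1}\widetilde L(\theta).$$

The *level* of $\theta$ is the smallest $M\in\{M_0,2M_0,4M_0,\dots\}$ such that $N(\theta)\le M$.

**Lemma 2.** *There are deterministic sets $\mathcal G_M$, of cardinality at most $CM^7$, with the following property. For every $y$ and every $\theta\in\Theta_n$ of level $M$, some $\theta'\in\mathcal G_M$ satisfies $\log L(\theta)\le\log L(\theta')+C/M$ and*

$$n|\lambda'-\lambda|+|\log(\sigma'/\sigma)|+|\log(\tau'/\tau)|+\sqrt n|v'-v|\le C/M.\tag{6}$$

*The points of $\mathcal G_M$ satisfy $N\le2M$, $\tau\le2\log n$ and $\sqrt n|v-1|\le2H$. They are $M$-admissible if $M>M_0$.*

**Lemma 3.** *If $\theta$ is $M$-admissible but not $M$-local, there is an event $\mathcal E$ such that $P(\mathcal E)+P_\theta(\mathcal E^c)\le C_AM^{-A}$ for every $A$. In particular, $P(L(\theta)\ge1)\le C_AM^{-A}$.*

**Lemma 4.** *(i) For $\lambda,r\in[1/n,1)$, we have $\|S_1\|_2\asymp q\sqrt{n\lambda}$ and $\|S_2\|_2\asymp(1-r)\sqrt{n/r}$. On $\mathcal T$, the functions $t\mapsto\log\|S_\nu(e^{-t})\|_2$ are $C$-Lipschitz and, uniformly,*

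$$\|S_1\|_2^2\sim\tfrac23(1-\log2)\,n\lambda,\qquad\|S_2\|_2^2\sim n/(\sqrt2\,r).$$

*(ii) Under* **(S1)**, *the supremum of $W_\nu^2$ over $(0,H^2+1]\cup[\log n-H^2-1,\log n-8\log H]$ is $O_P(\sqrt H)$.*

*(iii) Under* **(S1)**, *the data can be coupled with independent centred stationary Gaussian processes $\xi_1,\xi_2$ so that*

$$\sup\{|W_\nu(t')-\xi_\nu(t)|:\ t,t'\in\mathcal T,\ |t-t'|\le h\}=O_P(1/\log n).$$

*Their covariances do not depend on $n$ and satisfy $\Gamma_\nu(t)=1-\omega_\nu^2t^2/2+o(t^2)$ and $|\Gamma_\nu(t)|\le Ce^{-|t|/2}$.*

**Lemma 5.** *Let $\theta$ be $M$-local of type $\nu$, and use $m=\lfloor M^{1/4}\rfloor$ blocks whose lengths differ by at most one. For every $A$, outside an event of $P$-probability at most $C_AM^{-A}$,*

$$\Big|\log\widetilde L(\theta)-a_0G-a_\nu W_\nu(t_\nu)+\tfrac12(a_0^2+a_\nu^2)\Big|\le M^{-1/20}.\tag{7}$$

We also use the following result.

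**Theorem** (Leadbetter *et al.* [10], Sects. 8.2 and 9.2). *Let $\xi$ be a continuous centred stationary Gaussian process whose covariance satisfies $\Gamma(t)=1-\omega^2t^2/2+o(t^2)$ at 0 and $\Gamma(t)\log t\to0$ at infinity. Let $J_1,\dots,J_k\subset[0,1]$ be intervals with disjoint interiors. As $T\to\infty$,*

$$\Pr\Big(\max_{TJ_i}\xi\le\sqrt{2\log T+x_i}\ \text{ for all }i\Big)\to\prod_i\exp\Big(-|J_i|\frac\omega{2\pi}e^{-x_i/2}\Big).$$

For a closed interval $J\subset[0,1]$ of positive length, let $\mathcal T_J=\mathcal T\cap(\log n)J$ and $Y_\nu(J)=\max_{\mathcal T_J}\xi_\nu$. Apply the theorem with $T=\log n$; the removal of end intervals of length $o(T)$ does not affect the limit. For $\nu=1,2$ and intervals $J$ with disjoint interiors,

$$\text{the variables }e^{H-Y_\nu(J)^2/2}\text{ converge to independent exponentials of rates }|J|\,\omega_\nu/2\pi.\tag{8}$$

Let $\Theta^\nu_n(J)$ be the compact set of $\theta\in\Theta_n$ with $t_\nu\in\mathcal T_J$, and with $\lambda\ge1/2$ if $\nu=2$. We shall prove that

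$$\max_{\Theta_n^\nu(J)}\Lambda_n=Y_\nu(J)^2+o_P(1).\tag{9}$$

The Cauchy-Schwarz inequality gives $P^\star(\mathcal E\mid s)\le e^{|s|^2/2}P(\mathcal E)^{1/2}$. By **(S1)**, we may therefore discard any event whose $P$-probability is $O((\log n)^{-A})$ for every $A$.

*Upper bound.* By a union bound over all levels $M>M_0$, we may assume that $L<1$ at the nonlocal points of $\mathcal G_M$ and that (7) holds at the local ones. For the lowest level, note that $L(\theta)/L^\star$ has mean 1 under $P^\star$. By Markov's inequality and **(S2)**, we may assume that on $\mathcal G_{M_0}$

$$2\log L\le2\log L^\star+16\log M_0\le(2-\gamma)H .$$

Now let $\theta\in\Theta_n$ satisfy $\Lambda_n(\theta)\ge(2-\gamma/2)H$. The point $\theta'$ given by Lemma 2 must then be local, of some type $\nu$. By (4), (7) and Lemma 1,

$$\Lambda_n(\theta)\le2a_\nu'W_\nu(t_\nu')-a_\nu'^2-(a_0'-G)^2+o_P(1).$$

Hence $W_\nu(t'_\nu)\ge\sqrt H$ and $0\le a'_\nu\le2W_\nu(t'_\nu)$. Since $ne^{-t'_\nu}\asymp M\gg H^8$, Lemma 4(ii) forces $t'_\nu\in[H^2+1,\log n-H^2-1]$. In particular $M\ge ce^{H^2}$, and $a'_\nu=O_P(\sqrt H)$ by (8).

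By (6) and Lemma 4(i), the coordinates $(t_\nu,a_\nu,a_0)$ of $\theta$ and $\theta'$ differ by $O(M^{-1/2})$. So $\theta\in\Theta_n^\nu([0,1])$, and Lemma 4(iii) gives, uniformly over these $\theta$,

$$\xi_\nu(t_\nu)>0,\qquad\Lambda_n(\theta)\le\xi_\nu(t_\nu)^2-(a_\nu-\xi_\nu(t_\nu))^2-(a_0-G)^2+o_P(1).\tag{10}$$

*Lower bound.* Consider the parameters whose coordinates $(t_\nu,a_\nu,a_0)$ lie in $h\mathbb Z^3$, with $t_\nu\in\mathcal T$, $0<a_\nu\le H$ and $|a_0|\le H/2$. There are at most $(\log n)^{11}$ of them. By Lemma 4(i), each belongs to $\Theta_n^\nu([0,1])$ and has $\delta\le CH/\sqrt M$, where $M=N(\theta)\ge e^{H^2}$. Each is $M$-local of type $\nu$.

Since $L$ and $\widetilde L$ both have mean 1, Lemma 1 gives at these points

$$E|L-\widetilde L|=2E(L-\widetilde L)_+\le Cm\delta\le Ce^{-H^2/5}.$$

We may thus assume that (7) and $|L-\widetilde L|\le1$ hold at all of them. Choose one with $t_\nu\in\mathcal T_J$ within $h$ of the maximizer of $\xi_\nu$ on $\mathcal T_J$, with $a_\nu$ within $h$ of $Y_\nu(J)$, and with $a_0$ within $h$ of $G$. At this point $\widetilde L\to\infty$, so $\log L=\log\widetilde L+o_P(1)$. Then (4), (5) and (7) give $\Lambda_n=Y_\nu(J)^2+o_P(1)$. Together with (10), this proves (9).

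*Conclusion.* With probability tending to 1, $\widehat\theta$ lies in $\Theta_n^1([0,1])\cup\Theta_n^2([0,1])$. Comparing (9) with (10), any maximizer over $\Theta_n^\nu(J)$ satisfies

$$a_\nu=\sqrt{2H}+o_P(1),\qquad a_0=G+o_P(1).\tag{11}$$

With Lemma 4(i), this gives (b). It also gives $\tau\to1$, so that $t_2=-\log\sigma+o_P(1)$.

Partition $[0,1]$ into finitely many intervals and use (8) and (9). The minimum of independent exponential variables is exponential, with rate the sum of the rates. It is independent of the index attaining it, whose law is proportional to the rates. This proves (a).

For (c), replace $J$ by a closed interval in its interior. The same argument shows that $t_\nu/\log n$, at a maximizer over $\Theta_n^\nu(J)$, is asymptotically uniform on $J$. By this and (11), with probability tending to 1 the maximizer satisfies every constraint strictly. It is therefore a local maximum of the likelihood. □

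## 4. Applications

### 4.1. The noise variance problem

Let $y$ now be drawn from the model, with fixed $\mu^\star$, $\sigma^\star$ and $V^\star>0$, and with $0<\lambda_n^\star\le n^{-1/2}$. Let $\mathcal K_n$ be the Kullback-Leibler divergence of its law from $\mathcal N(\mu^\star\mathbf 1,\sigma^{\star2}\mathrm{Id})$.

**Theorem 2.** *(a) If $\limsup\mathcal K_n/\log\log n<1$, the conclusions of Theorem 1 hold. In particular, $\widehat\sigma^2$ converges in law to a variable equal to $0$ with probability $\omega_2/(\omega_1+\omega_2)$, and to $\sigma^{\star2}$ otherwise.*

*(b) If $\liminf\mathcal K_n/\log\log n>1$, then $\widehat\sigma^2\to\sigma^{\star2}$ in probability.*

The following lemma, proved in the appendix, shows that the critical number of changes is of order $\log\log n$. Constants may now depend on $V^\star/\sigma^{\star2}$.

**Lemma 6.** *Let $N^\star=1+n\lambda_n^\star$. Then $cN^\star-C\le\mathcal K_n\le CN^\star$ and $E^\star|\log L^\star-\mathcal K_n|\le C(N^\star)^{3/4}$.*

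*Proof of Theorem 2.* Take $\mu^\star=0$ and $\sigma^\star=1$, so that $L^\star=L(\theta^\star)$. Let $z^\star$ be the true configuration, with $K^\star$ segments. Given $z^\star$, the variable $|s|^2/V^\star$ is $\chi^2_{K^\star}$.

In case (a), Lemma 6 gives $N^\star=O(H)$, hence **(S1)**. It also gives **(S2)**.

In case (b), $\log L^\star=(1+o_P(1))\mathcal K_n$ and $\mathcal K_n\asymp N^\star$. Given $z^\star$, the vector $y$ is centred Gaussian with covariance between $\mathrm{Id}$ and $\tau^{\star2}\mathrm{Id}$, and $K^\star=O_P(\sqrt n)$. Hence $G$ and $n\bar y^2$ are $O_P(1)$. Equation (4) still holds, and so does $\widehat\theta\in\Theta_n$ with probability tending to 1. The point $\theta'$ attached to $\widehat\theta$ by Lemma 2, used with $\gamma=1$, satisfies

$$\log L(\theta')\ge\log L^\star-O_P(1).\tag{12}$$

Since $\sigma^2=v-\lambda V$, it suffices to fix $x_0>0$ and to show that, with probability tending to 1, (12) excludes all the points of the sets $\mathcal G_M$ with $\lambda V\ge x_0$. There are three kinds of such points.

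*Points of $\mathcal G_{M_0}$.* As $\lambda V\ge x_0$, they have $n(q+r)\le2M_0$, hence $nq|\beta|\to0$. Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2\mathrm{Id})$. Given $s$, each $C_z$ is stochastically larger than $\chi^2_{n-K_z}$. Therefore (1) gives

$$E^\star\frac{g(y;0,\theta)}{\varphi_\tau(y)}\le\Big(\lambda+\frac{q}{\sqrt{1-\beta(1-r^2)}}\Big)^{n-1}\le2 .$$

Also $\sup_\tau\log(\varphi_\tau/\varphi_1)=O_P(1)$. By Markov's inequality, all these points have $\log L\le8\log M_0+O_P(1)=H/2+O_P(1)$, which contradicts (12).

*Nonlocal points.* The events built in the proof of Lemma 3 also satisfy $P^\star(\mathcal E)\le C_AM^{-A}$. In its Case 1, the threshold is at least $cM^\kappa\sqrt{x_0n}$. Given $z^\star$, the statistic has mean at most $V^\star K^\star$ and fluctuations at most $C_p\sqrt n$ in $L^p$, so its $L^p(P^\star)$ norm is at most $C_p\sqrt n$. In its Case 2, adding a signal makes the count stochastically smaller. Hence

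$$P^\star(L(\theta)\ge L^\star/M)\le P^\star(\mathcal E)+MP_\theta(\mathcal E^c)\le C_AM^{1-A},$$

and a union bound excludes these points.

*Local points.* As $V\ge x_0$, they are of type 2, so $q$, $\delta$ and $\beta$ tend to 0 uniformly. By (1), the likelihood ratio on a block $B$ is $e^{\beta X_B^2/2}$ times a function invariant under the addition of a constant. Apply both inequalities of Lemma 1, with the true segments as blocks. Displaying the data as a second argument, we get

$$\log L(\theta;y)\le\log L(\theta;\varepsilon)+K^\star\log\frac{1+\delta}\lambda+\frac{|\beta|}2\big(|P_{z^\star}y|^2+|P_{z^\star}\varepsilon|^2\big).$$

By (4) and Theorem 1 for pure noise, the first term on the right is at most $H+O_P(1)$. The other two are $o_P(N^\star)=o_P(\mathcal K_n)$. This contradicts (12). □

### 4.2. The detection problem

By Theorem 1, the test that rejects white noise when

$$\Lambda_n(\widehat\theta)>2\log\log n+2\log\frac{\omega_1+\omega_2}{2\pi}-2\log\log\frac1{1-\alpha}$$

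has asymptotic level $\alpha$. Its power tends to $\alpha$ in case (a) of Theorem 2. It tends to 1 in case (b), where $\Lambda_n(\widehat\theta)\ge(2+o_P(1))\mathcal K_n$. The variance estimate thus becomes consistent at the same threshold at which this test detects the changes.

## A. Appendix

We use two moment inequalities, for $p\ge2$. First, a centred quadratic form in standard Gaussian variables has $L^p$ norm at most $C_p$ times the Frobenius norm of its matrix. Second, martingale differences $\zeta_j$ satisfy the Burkholder-Rosenthal inequality [4]:

$$\Big\|\sum\zeta_j\Big\|_p\le C_p\Big\|\sum E(\zeta_j^2\mid\mathcal F_{j-1})\Big\|_{p/2}^{1/2}+C_p\Big(\sum\|\zeta_j\|_p^p\Big)^{1/p}.\tag{13}$$

*Proof of Lemma 1.* The configurations with a change at each of the $m-1$ cuts contribute $\lambda^{m-1}\widetilde L$ to $L$. Removing a change lowers $K_z$ by one and does not lower $C_z$. By (1), it multiplies $f$ by at most $q/(\lambda r)$. Hence $L\le(\lambda+q/r)^{m-1}\widetilde L$, and $\lambda+q/r=1+\delta$. □

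*Proof of Lemma 2.* Let $u=M^{-2}$. We first round $(\lambda,r)$.

If $\lambda\le1/2$, then $n\lambda\le M$. Keep $\sigma$ fixed. Round $r$ down to $r'\in\{1,e^{-u},e^{-2u},\dots\}$, and round $e^u\lambda$ up to a positive multiple $\lambda'$ of $1/(nM)$. Then $\lambda'r'\ge\lambda r$ and $0\le\lambda'-\lambda\le3/(nM)$. Since

$$f\propto\sigma^{-n}r(\lambda r)^{K_z-1}q^{n-K_z}e^{-(C_z+r^2|P_zy|^2)/2\sigma^2},$$

each term loses at most a factor $e^{C/M}$.

If $\lambda>1/2$, then $nq\le M$ and $nr\le2M$. Keep $\tau$ fixed, and round $r$ and $e^uq$ up, on the same grids. The same conclusion follows from

$$f\propto\tau^{-n}\lambda^{K_z-1}(q/r)^{n-K_z}e^{-(C_z/r^2+|P_zy|^2)/2\tau^2}.$$

In both cases, $v$ moves by at most $C\tau^2/(nM)\le C/(M\sqrt n)$.

Next fix $(\lambda',r')$. As a function of $x=\sigma^{-2}$, $\log g$ is $\frac n2\log x$ plus a convex function. Between consecutive points of the grid $\log\sigma\in(M\sqrt n)^{-1}\mathbb Z$, the term $\frac n2\log x$ exceeds its chord by at most $C/M^2$. Moving to the better endpoint therefore loses at most $C/M^2$. This defines $\theta'$ and proves (6).

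Let $\mathcal G_M$ consist of both endpoints, for all $\theta\in\Theta_n$ of level $M$. The stated properties of its points follow from (6). There are $O(M^2)$ values of $\lambda'$, and $O(MH)=O(M^2)$ scales for each $(\lambda',r')$. Finally, $\log r$ ranges over an interval of length $O(M)$ in each of the following cases, which gives $O(M^3)$ values of $r'$:

- if $\lambda>1/2$, then $(nH\log n)^{-1}\le r\le2M/n$;
- if $\lambda\le1/2$ and $M\ge\log n$, then $r\ge n^{-2}$;
- if $\lambda\le1/2$ and $M<\log n$, then $\sigma^2\ge v-\lambda\tau^2\ge1/2$, so $r\ge1/(2\log n)$. □

*Proof of Lemma 3.* The last assertion follows from $P(L\ge1)\le P(\mathcal E)+P_\theta(\mathcal E^c)$.

**Case 1: $\lambda\le1/2$ or $r\ge1/20$.** Put $x=q(1-r)\sqrt{n\lambda}$. We have $q(1-r)\ge\eta/20$ if $r\ge1/20$, and $q(1-r)\ge1/4$ otherwise. Hence $x\ge cM^\kappa$.

Let $b=\lfloor1/\lambda\rfloor$. Take $k=\lfloor n/4b\rfloor\asymp n\lambda$ disjoint windows, each made of four consecutive intervals $I_1,\dots,I_4$ of length $b$. Let $T$ be the sum of $X_{I_2}X_{I_3}$ over the windows. Call a window good if $I_2\cup I_3$ has no internal change and there is a change on each side of it, strictly inside the window. Under $P_\theta$, the windows are good independently, with probability $q^{2b-1}(1-q^b)^2\ge cq$.

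Every window contributes a nonnegative amount to $E_\theta(T\mid z)$, and a good one contributes at least $V/4$. We have $qn\lambda\ge c\sqrt M$ and $V\ge\tau^2(1-r)$. So, outside an event of probability $e^{-c\sqrt M}$,

$$E_\theta(T\mid z)\ge2c_1\tau^2x\sqrt{n\lambda}$$

for an absolute constant $c_1>0$. Given $z$, the centred statistic has $L^p$ norm at most $C_p\tau^2\sqrt{n\lambda}$. Under $P$, $\|T\|_p\le C_p\sqrt{n\lambda}$. Since $\tau^2\ge1/2$, Markov's inequality with large $p$ shows that $\mathcal E=\{T\ge c_1\tau^2x\sqrt{n\lambda}\}$ is suitable.

**Case 2: $\lambda>1/2$ and $r<1/20$.** Now $n(q+r)\asymp M$ and $q>\eta r$, so $nq\ge cM^{1/2+\kappa}$. Also $\tau^2\le3$ and $|\tau^2-1|\le3q+2H/\sqrt n$.

Let $T$ count the odd $i<n$ with $|D_i|\le\sigma$. Let $k=\lfloor n/2\rfloor$ and $F(x)=P(|y_1|\le x)$. Take $\mathcal E=\{T\ge T_0\}$, where $T_0=kF(\sigma)+kq/20\le CM$. Under $P$, the count is binomial with mean $kF(\sigma)$, so $P(\mathcal E)\le C_AM^{-A}$.

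Under $P_\theta$, given $z$, the variance of $D_i$ is $\sigma^2$ if $z_i=0$ and at most $\tau^2$ otherwise. Outside an event of probability $e^{-cnq}$, at least $kq/2$ odd indices have $z_i=0$. As $F$ is 1-Lipschitz and $F(1)>0.68$, the mean $T_z=E_\theta(T\mid z)$ then satisfies

$$T_z-kF(\sigma)\ge\tfrac12kq\,(F(1)-F(r))-kr|\tau-1|\ge kq/10 .$$

Thus $T_z-T_0\ge cM^{1/2+\kappa}$, and $\sqrt{T_z}\le CM^{-\kappa}(T_z-T_0)$.

Given $z$, two differences with distinct odd indices are correlated only if they sit at the two ends of one segment. So $T$ is a sum of two sums of independent indicators, and $T-T_z$ has conditional $L^p$ norm at most $C_p\sqrt{T_z}$. Markov's inequality concludes. □

*Proof of Lemma 4.* **Covariances.** Summing the series gives

$$R_\lambda(d)=\frac\lambda q\int_1^{1/\lambda}(1-\lambda u)^d\,\frac{du}{u^2}.$$

Let $\phi(x)=\int_1^\infty e^{-xu}u^{-2}du=\int_0^1e^{-x/u}du$. For $d\ge1$, $x\in[d-1,d]$ and $u\ge0$, we have $|(1-u)_+^d-e^{-ux}|\le C\sqrt u\,e^{-u(d-1)/2}$. Hence, for $\lambda\le1/2$,

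$$|R_\lambda(d)-\lambda\phi(\lambda x)|\le C\lambda^{3/2}e^{-\lambda d/2}.$$

The covariance of $S_1(\lambda)$ and $S_1(\lambda')$ is $\sum_{d\ge1}(n-d)_+R_\lambda(d)R_{\lambda'}(d)$. When $-\log\lambda$ and $-\log\lambda'$ lie in $\mathcal T$, we obtain

$$\frac{E\,S_1(\lambda)S_1(\lambda')}{n\sqrt{\lambda\lambda'}}=\sqrt{\lambda\lambda'}\int_0^\infty\phi(\lambda x)\phi(\lambda'x)\,dx+O(e^{-H^2/2}).$$

We therefore set $\Gamma_1(t)=e^{t/2}\int\phi(x)\phi(e^tx)dx\big/\int\phi^2$. This function is smooth and is $O(e^{-|t|/2})$. Moreover,

$$\int\phi^2=\iint_{[0,1]^2}\frac{uw}{u+w}\,du\,dw=\tfrac23(1-\log2),$$

$$\int x^2\phi'^2=\iint_{[0,1]^2}\frac{2u^2w^2}{(u+w)^3}\,du\,dw=\tfrac43\big(\log2-\tfrac58\big).$$

Hence $-\Gamma_1''(0)=\int(x\phi'+\phi/2)^2\big/\int\phi^2=\int x^2\phi'^2\big/\int\phi^2-\frac14=\omega_1^2$.

For the second score, Gaussian integration gives

$$E\psi_r(D_1)\psi_{r'}(D_1)=(r^2+r'^2-r^2r'^2)^{-1/2}-1,$$

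$$E\psi_r(D_1)\psi_{r'}(D_2)=\big(1-\tfrac14(1-r^2)(1-r'^2)\big)^{-1/2}-1 .$$

Consequently,

$$E\,S_2(r)S_2(r')=(n-1)(r^2+r'^2-r^2r'^2)^{-1/2}+O(n).\tag{14}$$

On $\mathcal T$, the covariance of $W_2$ is thus $\Gamma_2(t-t')+O(e^{-H^2})$, where $\Gamma_2(t)=(\cosh t)^{-1/2}$. This gives $\omega_2^2=1/2$. The equivalents in (i) also follow from these computations.

Finally, for $i<j$, $E\,S_2(r)y_iy_j$ equals $(1-r^2)/2$ if $j=i+1$ and vanishes otherwise. On $\mathcal T$, the covariance between $W_1$ and $W_2$ is therefore $O(\sqrt{\lambda r})=O(e^{-H^2})$.

**Moments.** Regard $F_1=S_1/q$ and $F_2=S_2/(1-r)$ as functions of $t\in(0,\log n]$.

From the series, $R_\lambda(d)/q$ and its $t$-derivative are bounded by $C\lambda e^{-\lambda d/2}$ for $d\ge1$. Also $R_\lambda(d)/q\ge\frac12\lambda q^{2d-2}\ge c\lambda$ for $1\le d\le1/\lambda$. Hence $\|F_1\|_p+\|F_1'\|_p\le C_p\sqrt{n\lambda}$ and $\|F_1\|_2\ge c\sqrt{n\lambda}$.

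The function $\psi_r(x)/(1-r)$ and its $t$-derivative are bounded by $C(1+r^{-1}e^{-x^2/4r^2})$ if $r\le1/2$, and by $C(1+x^4)$ otherwise. Their $L^p$ norms are at most $C_pr^{1/p-1}$. Apply (13) to even and odd indices separately. As $nr\ge1$, we get $\|F_2\|_p+\|F_2'\|_p\le C_p\sqrt{n/r}$. The bound $\|F_2\|_2\ge c\sqrt{n/r}$ follows from (14) for small $r$, and from the covariance with $\sum y_iy_{i+1}$ otherwise. This proves (i), and also

$$\|W_\nu(t)\|_p+\|W_\nu'(t)\|_p\le C_p.\tag{15}$$

Now condition on a signal satisfying the bounds in **(S1)**. The matrices of $F_1$ and $F_1'$ have bounded operator norms, so adding $s$ changes these forms by at most $C_pH$ in $L^p$. It alters at most $H^2$ of the $D_i$, so it changes $F_2$ and $F_2'$ by at most $C_pH^4/r$. The change in $W_\nu$ and $W_\nu'$ is therefore at most $C_pH^4(ne^{-t})^{-1/2}$. In particular, (15) persists for $t\le\log n-8\log H$.

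On a unit interval, $\sup|W_\nu|\le\int(|W_\nu|+|W_\nu'|)$. Taking $p=8$ on $O(H^2)$ such intervals proves (ii). Similarly, with $p=4$, the largest oscillation of $W_\nu$ over a cell of the grid $h\mathbb Z$ in $\mathcal T$ is $O_P((\log n)^{-2})$. The same holds for $\xi_\nu$, whose covariance is smooth.

**Coupling.** It remains to couple the values on this grid, which form a vector of dimension $d\le3(\log n)^4$. By the perturbation bound above, we may take $s=0$.

Cut the sample into $m=\lfloor e^{H^2/2}\rfloor$ nearly equal blocks, and delete the terms of the scores that involve two blocks. The deleted parts of $S_1$ and $S_2$ have variances at most $Cm$ and $Cm/r$. Each coordinate therefore changes by $O(e^{-H^2/4})$ in $L^2$. What remains is a sum of $m$ independent centred vectors $\zeta_j$. By the moment bounds applied to one block, their coordinates have $L^3$ norm at most $C/\sqrt m$.

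Yurinskii's theorem ([14], Chap. 10) couples such a sum with a Gaussian vector of the same covariance. The distance exceeds $3x$ with probability at most $CB(1+|\log B|/d)$, where $B=dx^{-3}\sum E|\zeta_j|^3$. For $x=1/\log n$, we have $B\le Cd^{5/2}(\log n)^3m^{-1/2}\to0$.

The covariance of this Gaussian vector differs entrywise by $O(e^{-H^2/4})$ from that of $(\xi_1,\xi_2)$ on the grid. The operator-norm inequality $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$ lets us couple the two Gaussian vectors within $o_P(1/\log n)$. This proves (iii). □

*Proof of Lemma 5.* Let $w(I)$ be the likelihood ratio of the observations in $I$ when $I$ forms a single segment. Put $\ell=|I|$, $\alpha=1-\sigma^{-2}$ and $C_I=\sum_{i\in I}y_i^2-X_I^2$. Then

$$w(I)=(1-\alpha)^{(\ell-1)/2}e^{\alpha C_I/2}\,(1-\beta)^{1/2}e^{\beta X_I^2/2}.$$

Under $P$, the variables $C_I$ and $X_I^2$ are independent, with laws $\chi^2_{\ell-1}$ and $\chi^2_1$.

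Consider a family of centred variables $u(I)$, each a function of the observations in $I$. Say that it has *size* $x$ if, for every $p\ge2$ and every $I$,

$$q^{\ell-1}\|u(I)\|_p\le C_p\,x\,r^{1/p}e^{-\lambda\ell/2}.$$

**Step 1: one segment.** We construct $u$ of size $\eta$ such that $w-1-u$ has size $\eta^{3/2}$. Put

$$u^0(I)=\tfrac\alpha2(C_I-\ell+1)+\tfrac\beta2(X_I^2-1),\qquad\Delta^2=(\ell-1)\alpha^2+\beta^2 .$$

For small $|\alpha|$ and $|\beta|$, we have $\log w=u^0+O(\Delta^2)$. The inequality $|e^x-1-x|\le x^2e^{|x|}$ and the Laplace transform of the $\chi^2$ law give

$$\|u^0\|_p\le C_p\Delta,\qquad\|w-1-u^0\|_p\le C_p\Delta^2e^{C_p\Delta^2}.\tag{16}$$

On singletons we take $u=u^0$ in both types, and the claim follows from $|\beta|\le C\eta\sqrt r$. Suppose now that $\ell\ge2$.

In type 1, take $u=u^0$. We have $V\le C\sqrt\eta$ and $\sigma^2=v-\lambda V$. So (5) gives $\alpha^2\le C\lambda\eta$ and $q|\alpha|\le C\eta\sqrt\lambda$. Hence

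$$\Delta^2\le C\eta(1+\lambda\ell),\qquad q\Delta\le C\eta(1+\lambda\ell)^{1/2}.$$

The claim follows from (16), since $q^{\ell-1}\le Cqe^{-\lambda\ell}$.

In type 2, let $w_0=r^{1-\ell}e^{-(r^{-2}-1)C_I/2}$. Take $u=w_0-1=\psi_r(D_i)$ for $I=\{i,i+1\}$, and $u=0$ for $\ell\ge3$. We have $w=w_0(1-\beta)^{\ell/2}e^{\beta Q/2}$, where $Q=C_I/r^2+X_I^2$ is $\chi^2_\ell$ under the probability $w_0\,dP$. Using $w_0^p\le r^{(1-\ell)(p-1)}w_0$, and (16) with $\alpha=\beta$, we get

$$\|w-w_0\|_p\le C_p2^\ell|\beta|\,r^{(1-\ell)(1-1/p)}.$$

We also have

$$\|w_0-1\|_p\le C_p4^\ell(1-r)\,r^{(1-\ell)(1-1/p)}.$$

This follows from the same bound on $w_0^p$ if $r\le1/2$, and by differentiating in $r$ otherwise. After multiplication by $q^{\ell-1}$, these two bounds are at most $C_p2^\ell\eta^{(\ell+1)/2}r^{1/p}$ and $C_p4^\ell\eta^{\ell/2}r^{1/p}$, because $q/r\le\sqrt\eta$ and $\delta\le\eta$. The claim follows.

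**Step 2: one block.** Number the sites of a block $1,\dots,b$, so that $b\lambda r\asymp M^{3/4}$. Fix $b'\le b$, and let $\pi_I$ be the prior probability that $I=(i,j]$ is a segment of the model on $(0,b']$. If a family $u'$ has size $x$ and each $Z_i$ is a function of $y_1,\dots,y_i$, then

$$\Big\|\sum_{I=(i,j]}\pi_IZ_i\,u'(I)\Big\|_p\le C_p\,x\sqrt{b\lambda r}\,\max_{i<b'}\|Z_i\|_p.\tag{17}$$

To see this, normalize the maximum to 1. Intervals touching exactly one end have $\pi_I=\lambda q^{\ell-1}$, and the whole interval has $\pi_I=q^{\ell-1}$. Together they contribute at most $C_px$. The other intervals have $\pi_I=\lambda^2q^{\ell-1}$. For fixed $\ell$ and a fixed residue of $i$ modulo $\ell$, their terms are at most $b/\ell$ martingale differences. By (13), their total contribution is at most

$$C_px\sum_\ell\lambda^2e^{-\lambda\ell/2}\big(\sqrt{b\ell r}+\ell^{1-1/p}(br)^{1/p}\big)\le C_px\big(\sqrt{b\lambda r}+(b\lambda r)^{1/p}\big).$$

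This proves (17).

Let $L_i$ be the likelihood ratio of the model on $(0,i]$, with $L_0=1$. Telescope the product of the $w(I)$ over the segments of $z$, and average over $z$. This gives

$$L_{b'}=1+\sum_{I=(i,j]}\pi_IL_i\,(w(I)-1).$$

Put $\rho=M^{\kappa-1/8}\asymp\eta\sqrt{b\lambda r}$. By (17) and induction on $b'$, we have $\|L_{b'}\|_p\le2$ and $\|L_{b'}-1\|_p\le C_p\rho$. Apply (17) again, first with $Z_i=L_i-1$ and then with $u'=w-1-u$. We obtain

$$\Big\|L_b-1-\sum_I\pi_Iu(I)\Big\|_p\le C_p(\rho^2+\rho\sqrt\eta)\le C_p\rho^2 .$$

**Step 3: the product over the blocks.** For block $j$, denote $L_b-1$ by $\zeta_j$ and $\sum_I\pi_Iu(I)$ by $T_j$. Let $T=\sum_jT_j$. The blocks are independent and these variables are centred. Hence $\|T\|_2\le CM^\kappa$, and each of

$$\sum\zeta_j-T,\qquad\sum\zeta_j^2-\|T\|_2^2,\qquad\sum|\zeta_j|^3$$

has $L^p$ norm at most $C_p(\sqrt m\rho^2+m\rho^3)\le C_pM^{3\kappa-1/8}$. Expand $\log(1+\zeta_j)$ and use Markov's inequality. Outside an event of probability $C_AM^{-A}$,

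$$\big|\log\widetilde L-T+\tfrac12\|T\|_2^2\big|\le M^{-1/15}.$$

To obtain (7), it remains to prove that

$$\|T-a_0G-a_\nu W_\nu(t_\nu)\|_p\le C_p(m\eta+\sqrt M\eta^{3/2})\le C_pM^{2\kappa-1/4}.\tag{18}$$

Indeed, $G$ and $W_\nu$ are orthonormal, so (18) also gives $\|T\|_2^2=a_0^2+a_\nu^2+O(M^{3\kappa-1/4})$.

In type 1, $T=\frac\alpha2(|y|^2-n)+\frac{\beta-\alpha}2(y^t\bar Py-\operatorname{tr}\bar P)$, where $\bar P$ is the prior mean of $P_z$ with changes forced between the blocks. For Bernoulli changes on all of $\mathbb Z$, the mean projector has entries $R_\lambda(|i-j|)$, with $R_\lambda(0)=\lambda$. Forcing a change adds a projector of rank one with probability $q$, and nothing otherwise. So $\bar P$ is within $(m+1)q$ of $(R_\lambda(|i-j|))_{1\le i,j\le n}$ in Frobenius norm. Up to an error $C_pm\eta$ in $L^p$,

$$T=\tfrac12(q\alpha+\lambda\beta)(|y|^2-n)+(\beta-\alpha)S_1 .$$

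By Step 1, $q\alpha+\lambda\beta=v-1+O(q\alpha^2+\lambda\beta^2)=v-1+O(\lambda\eta^{3/2})$, and $\beta-\alpha=V(1+O(\sqrt\eta))$. Since $V\|S_1\|_p\le C_p\eta\sqrt M$, (18) follows.

In type 2, $\pi_I=1+O(q)$ for singletons and $\pi_I=q(1+O(q))$ for pairs. By (13), replacing these weights by 1 and $q$ costs at most $C_pq\eta\sqrt M$. Adding the pairs that straddle two blocks costs at most $C_pm\eta$. The result is $\frac\beta2(|y|^2-n)+q\sum_i\psi_r(D_i)$. Since $\beta-q(1-r^2)=(v-1)/\tau^2$, this equals $a_0G+qS_2$ up to $C_pH\eta$ in $L^p$. Again (18) follows. □

*Proof of Lemma 6.* Take $\mu^\star=0$ and $\sigma^\star=1$. By convexity, $\mathcal K_n\le E^\star|s|^2/2\le CN^\star$.

For the lower bound, take the statistic $T$ of Case 1 of Lemma 3, built for $\lambda_n^\star$ with $k\ge n\lambda_n^\star/4-1$ windows. It satisfies $E^\star T\ge ck$ and $Ee^{xT}=(1-x^2)^{-k/2}$. Apply $\mathcal K_n\ge xE^\star T-\log Ee^{xT}$ with a small fixed $x>0$.

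For the last assertion, cut the sample into $m=\lfloor\sqrt{N^\star}\rfloor$ nearly equal blocks $B_j$. Let $\ell_j$ be the log-likelihood ratio of $\theta^\star$ on $B_j$. Since $w(I)\ge r^\star$, Jensen's inequality gives $\ell_j\ge-Cm$. Given $s$, the exponential of $\ell_j-\sum_{i\in B_j}(s_i\varepsilon_i+s_i^2/2)$ has mean 1. Together these facts give $E^\star\ell_j^2\le Cm^2$.

Attach to each site $i$ the variables $\varepsilon_i$ and $z_i^\star$, and an independent Gaussian variable that sets the level of the segment ending at $i$, if there is one. Let $\ell_j'=\ell_j$ if each block adjacent to $B_j$ contains a site with $z_i^\star=1$, and $\ell'_j=0$ otherwise. Then $\ell_j'$ depends only on the variables of $B_j$ and its neighbours, and $E^\star|\ell_j-\ell_j'|\le Cme^{-cm}$. Hence

$$E^\star\Big|\sum_j(\ell_j-E^\star\ell_j)\Big|\le Cm^{3/2}.$$

By Lemma 1, $\log L^\star\le\sum_j\ell_j+Cm$. By Jensen's inequality, $\sum_jE^\star\ell_j=E^\star\log\widetilde L\le\mathcal K_n$. Thus $E^\star(\log L^\star-\mathcal K_n)_+\le Cm^{3/2}$. Since $\log L^\star-\mathcal K_n$ is centred, its $L^1$ norm is twice this expectation. □

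## References

[1] J.-M. Azaïs, É. Gassiat and C. Mercadier, Asymptotic distribution and local power of the log-likelihood ratio test for mixtures: bounded and unbounded cases. *Bernoulli* **12** (2006) 775–799.

[2] D. Barry and J.A. Hartigan, A Bayesian analysis for change point problems. *J. Amer. Statist. Assoc.* **88** (1993) 309–319.

[3] P. Bickel and H. Chernoff, Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem, in *Statistics and Probability: A Raghu Raj Bahadur Festschrift*. Wiley Eastern, New Delhi (1993) 83–96.

[4] D.L. Burkholder, Distribution function inequalities for martingales. *Ann. Probab.* **1** (1973) 19–42.

[5] D.A. Darling and P. Erdős, A limit theorem for the maximum of normalized sums of independent random variables. *Duke Math. J.* **23** (1956) 143–155.

[6] É. Gassiat and C. Keribin, The likelihood ratio test for the number of components in a mixture with Markov regime. *ESAIM: PS* **4** (2000) 25–52.

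[7] J.A. Hartigan, A failure of likelihood asymptotics for normal mixtures, in *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II. Wadsworth (1985) 807–810.

[8] E. Kuhn and M. Lavielle, Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM: PS* **8** (2004) 115–131.

[9] M. Lavielle and E. Lebarbier, An application of MCMC methods to the multiple change-points problem. *Signal Processing* **81** (2001) 39–53.

[10] M.R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and related properties of random sequences and processes*. Springer-Verlag, New York (1983).

[11] H. Lian, Bayes and empirical Bayes changepoint problems. arXiv:0709.1309 (2007).

[12] X. Liu, C. Pasarica and Y. Shao, Testing homogeneity in gamma mixture models. *Scand. J. Statist.* **30** (2003) 227–239.

[13] X. Liu and Y. Shao, Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* **123** (2004) 61–81.

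[14] D. Pollard, *A user's guide to measure theoretic probability*. Cambridge University Press (2002).

[15] J.G. Scott and J.O. Berger, Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem. *Ann. Statist.* **38** (2010) 2587–2619.

[16] Y.-C. Yao, Estimation of a noisy discrete-time step function: Bayes and empirical Bayes approaches. *Ann. Statist.* **12** (1984) 1434–1447.
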